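# Tight Bounds for Online Maximum Flow with Uncertain Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online packing problem of Ochel, Radke, and Vöcking, the variables of a packing LP can only be increased, and the remaining slack of each constraint is known only up to a factor $\alpha>1$. They gave an $\Omega(\ln\alpha/\alpha)$-competitive algorithm. Englert, Matsakis, and Mucha proved an upper bound of $O(\ln^2\alpha/\alpha)$ using specially designed LPs, and asked whether a natural combinatorial problem can realize their construction.

We show that single-commodity maximum flow, with flow committed irrevocably to $s$–$t$ paths, is exactly as hard as the general problem. For every $\alpha>1$, its optimal competitive ratio is $\ln\alpha/(\alpha-1)$. This holds in directed acyclic networks and in undirected networks, both for deterministic algorithms and for randomized algorithms against an oblivious adversary.

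The ratio is $\Theta(\ln\alpha/\alpha)$ already on networks of treewidth three. Together with a theorem of Wagner, our construction gives a dichotomy: on every class of two-terminal graphs that is closed under minors and edge substitution, the optimal ratio is either $1$ or $\Theta(\ln\alpha/\alpha)$.

## 1 Introduction

Work on online packing LPs usually assumes that capacities are known and that columns arrive over time, as in the primal-dual framework of Buchbinder and Naor [1]. Motivated by sensor networks whose battery levels can only be estimated, Ochel, Radke, and Vöcking [5] proposed a model in which the columns are known and the capacities are not.

The LP is
$$\max\ b^Tx\quad\text{subject to}\quad Ax\le c,\quad x\ge0,$$
where $A$ is non-negative and $b,c$ are positive. The online algorithm knows $A$, $b$, and a parameter $\alpha>1$, and starts at $x^0=0$. At each time $\tau=0,1,\dots$, the adversary reveals a vector $\ell^\tau$ such that

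1. $\ell^\tau\le c$, and $\ell^\tau\ge\ell^{\tau-1}$ if $\tau\ge1$;
2. $c-Ax^\tau\le\alpha(\ell^\tau-Ax^\tau)$.

The algorithm then chooses $x^{\tau+1}\ge x^\tau$ with $Ax^{\tau+1}\le\ell^\tau$. Its profit is $\lim_\tau b^Tx^\tau$, which is compared with the optimum OPT for the true capacities $c$. We call $\ell^\tau-Ax^\tau$ the *revealed slack*. The *optimal competitive ratio* is the supremum of the ratios that algorithms can guarantee. Upper bounds on it are therefore impossibility results.

Ochel et al. proved that this ratio is $\Omega(\ln\alpha/\alpha)$ and $O(1/\sqrt\alpha)$. Englert, Matsakis, and Mucha [2] improved the upper bound to $O(\ln^2\alpha/\alpha)$, also for randomized algorithms. To our knowledge this is the best published bound. Their LP has one constraint for each permutation of a geometric sequence of coefficients. They asked whether the remaining gap can be closed, and whether such a construction can be realized by a natural combinatorial packing problem.

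We study *online maximum flow*. The algorithm is given a network with terminals $s$ and $t$. There is a variable of unit profit for each simple $s$–$t$ path and a capacity constraint for each edge. This describes, for example, sending as many messages as possible from $s$ to $t$ when every link is powered by a battery. A message that has been sent cannot be rerouted, so augmentation along reverse residual arcs is unavailable.

There are reasons to expect this problem to be easier than the general one. The adversary cannot choose coefficients. It also cannot restrict the algorithm to a chosen family of routes, since paths that meet can be spliced. Moreover, some networks need no estimates at all. If the graph remains planar when the edge $st$ is added, the uppermost path algorithm of Ford and Fulkerson [3] finds a maximum flow and only needs to be told when an edge is full. Wagner [6] extended this algorithm to graphs with no $K_{3,3}$ minor containing $st$.

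### 1.1 Our results

We show that, for every $\alpha>1$, the optimal competitive ratio of online maximum flow is exactly
$$\frac{\ln\alpha}{\alpha-1}.$$
The upper bound holds for randomized algorithms against an oblivious adversary, in directed acyclic networks as well as in undirected networks. The matching guarantee is that of Ochel et al., which applies to all packing LPs. Thus the general guarantee cannot be improved for maximum flow, not even by a constant factor. In particular, this closes the gap left in [2].

The exact constant is approached by networks of growing treewidth, but the order of magnitude needs much less. On networks of treewidth three we obtain upper bounds of $(2\ln\alpha+1)/(\alpha-1)$ in the directed acyclic case and $(3\ln\alpha+2)/(\alpha-1)$ in the undirected case. Against deterministic algorithms, the directed network has at most $\alpha^{10}$ arcs.

These networks are assembled from paths and from $K_{3,3}$ minus an edge, which is precisely the obstruction in Wagner's theorem. Consequently, on a class of two-terminal graphs closed under minors and edge substitution, the optimal ratio is either $1$ or $\Theta(\ln\alpha/\alpha)$. For instance, it is $1$ for treewidth two.

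Recursive edge substitution is a standard source of hard online instances; see Imase and Waxman [4]. Here the difficulty is that all levels of the recursion are played simultaneously, at speeds chosen by the algorithm, and that we cannot afford to lose a constant factor per level. Our passage to randomized algorithms adapts the parallel adversaries of [2], who attribute the underlying idea to [5].

Section 2 constructs the networks and proves the deterministic bound. Section 3 extends it to randomized algorithms. Section 4 gives the matching lower bounds and the dichotomy, and Section 5 lists open problems.

## 2 Deterministic upper bound

This section proves the following theorem.

**Theorem 1.** *Let $\alpha>1$ and let $n\ge2$ be an integer. There is a network on which every deterministic online algorithm has competitive ratio at most*
$$\frac{\kappa\ln\alpha+\kappa-1}{\alpha-1},\tag{1}$$
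*in each of the following cases:*

*(a) the network is directed and acyclic, and $\kappa=n/(n-1)$;*

*(b) the network is undirected, and $\kappa=(n+1)/(n-1)$.*

Letting $n$ grow gives our main bound for deterministic algorithms.

**Corollary 1.** *The optimal deterministic competitive ratio of online maximum flow is at most $\ln\alpha/(\alpha-1)$, both in directed acyclic and in undirected networks.*

If $\alpha\le\kappa$, then (1) is at least $1$ and a single edge will do. We assume $\alpha>\kappa$ from now on.

The idea is visible in a network with eight arcs: $sa_i$ and $b_jt$ with revealed capacity $2$, and $a_ib_j$ with revealed capacity $1$, for $i,j\in\{1,2\}$. The adversary waits until some middle arc, say $a_1b_1$, is nearly full. It then declares the capacities of $sa_1$, $b_1t$, and $a_2b_2$ to be exact, and raises the others. The optimum becomes $5$. But the flow already sent through $a_1b_1$ has used two of the three exact arcs, so the algorithm obtains little more than $4$.

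We repeat this inside every arc. To do so, we need a subnetwork to remain raisable like a single arc, even after the adversary has made decisions inside it.

**Charging rules.** Give each edge $e$ a weight $w_e>0$, its initial revealed capacity. We split each step of the algorithm into increases of single variables, and view each increase as continuous. A *charging rule* charges the flow, as it arrives, to some of the edges on its path. Its decisions depend only on the flow seen so far.

Let $f$ be the total flow sent and let $y_e$ be the amount charged to $e$. A state is *legal* if $y_e\le w_e$ for all $e$. In a legal state, let $\Phi$ be the maximum flow value under the capacities
$$\alpha w_e-(\alpha-1)y_e=y_e+\alpha(w_e-y_e).$$

**Definition 1.** A weighted network with a charging rule is a *$(\lambda,\gamma)$-gadget* if every legal state satisfies

- (G1) $f\le\gamma$;
- (G2) $\Phi\ge\lambda$;
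- (G3) $\Phi\ge\alpha-(\alpha-1)f$.

A single edge of weight $1$, to which all flow is charged, is a $(1,1)$-gadget. It satisfies (G3) with equality, so (G3) says that a gadget can stand in for an edge. The other two properties bound the competitive ratio.

**Lemma 1.** *On a $(\lambda,\gamma)$-gadget, every deterministic algorithm has competitive ratio at most $\gamma/\lambda$.*

*Proof.* Let $u_e^\tau$ be the load of $e$ at time $\tau$, and put $r_e^\tau=w_e-y_e^\tau$. The adversary reveals
$$\ell_e^\tau=\min\Big\{u_e^\tau+r_e^\tau,\ \min_{\tau'\le\tau}\big(u_e^{\tau'}+\alpha r_e^{\tau'}\big)\Big\}.$$
The next step adds at most $r_e^\tau$ to the load of $e$, so all states are legal. By (G1), the profit is at most $\gamma$.

Define the true capacity as $c_e=\inf_\tau(u_e^\tau+\alpha r_e^\tau)$. The quantity $u_e^\tau+r_e^\tau$ is $w_e$ plus the uncharged load, so it is non-decreasing. Hence $u_e^{\tau'}+\alpha r_e^{\tau'}\ge u_e^\tau+r_e^\tau$ for $\tau'\ge\tau$, and therefore
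$$\ell_e^\tau=\min\{u_e^\tau+r_e^\tau,\ c_e\}.$$
This gives condition 1 of the model. Condition 2 follows from $0\le c_e-u_e^\tau\le\alpha r_e^\tau$.

Finally, $u_e^\tau\ge y_e^\tau$ implies $c_e\ge\lim_\tau(\alpha w_e-(\alpha-1)y_e^\tau)$. By (G2) and continuity of the maximum flow value, $\mathrm{OPT}\ge\lambda$. □

**The skeleton.** Put $\eta=1/n^2$. The *skeleton* $H_n$ has vertices $s,a_1,\dots,a_n,b_1,\dots,b_n,t$. Its *outer* edges $sa_i$ and $b_jt$ have weight $1/n$, and its *middle* edges $a_ib_j$ have weight $\eta$. When the edges are oriented as written, these weights form a flow of value $1$. For indices $p,q$, let
$$X_{pq}=\{s,b_q\}\cup\{a_i:i\ne p\}.$$

We build larger gadgets by replacing each skeleton edge with one smaller gadget, or with two in series. These copies are called *blocks*. The new charging rule decides to which blocks on its path the arriving flow is *passed*. Each block applies its own rule to the flow passed to it, and charges nothing else.

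Suppose a block is a $(\lambda,\gamma)$-gadget with weights scaled by $\omega$, and an amount $g$ has been passed to it. In a legal state we have $g\le\gamma\omega$, and the value of $\Phi$ for the block is at least its *strength*
$$\max\{\lambda\omega,\ \alpha\omega-(\alpha-1)g\}.$$
Let $\Psi$ be the maximum flow value in the skeleton when the capacity of each edge is the least strength of its blocks. Then $\Phi\ge\Psi$, so it suffices to prove (G2) and (G3) for $\Psi$.

**Observation 2.** *If $\Psi\ge\alpha-(\alpha-1)f$ at some moment, and all later flow is passed to only one block on its path, then this inequality remains true.*

Indeed, the sum of all strengths then decreases by at most $\alpha-1$ per unit of flow.

**Directed acyclic networks.** Orient the skeleton as above, and put
$$\kappa=\frac n{n-1},\qquad \rho=1+\eta,\qquad \Gamma(\lambda)=\frac{\alpha-\lambda+\kappa\lambda\ln\lambda}{\alpha-1}.$$
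We have $\rho\le\kappa$ and $\Gamma(1)=1$. Also $\Gamma(\lambda)\ge1$ for $\lambda\ge1$, since $\lambda\ln\lambda\ge\lambda-1$.

**Lemma 2.** *Let $1\le\lambda<\alpha/\kappa$. Replacing each arc $e$ of $H_n$ by a $(\lambda,\Gamma(\lambda))$-gadget scaled by $w_e$ gives a $(\rho\lambda,\Gamma(\rho\lambda))$-gadget.*

*Proof.* Let $f_e$ be the flow passed to the block of $e$, and set
$$\sigma=\frac{\kappa\lambda-1}{\alpha-1}\in(0,1).$$
With this choice, a block with $f_e\le(1-\sigma)w_e$ has strength at least $\kappa\lambda w_e$. The rule has two phases.

*Phase 1.* Pass the flow to all blocks on its path, until some middle arc $a_pb_q$ reaches $f_{a_pb_q}=(1-\sigma)\eta$.

Throughout this phase every arc satisfies $f_e\le(1-\sigma)w_e$. For an outer arc, this follows by summing over the adjacent middle arcs. Thus $f\le1\le\Gamma(\rho\lambda)$ and $\Psi\ge\kappa\lambda\ge\rho\lambda$. The numbers $\alpha w_e-(\alpha-1)f_e$ form a flow of value $\alpha-(\alpha-1)f$, which gives (G3).

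*Phase 2.* Let $C$ be the set of arcs leaving $X_{pq}$:
$$C=\{sa_p,\ b_qt\}\cup\{a_ib_j:i\ne p,\ j\ne q\}.$$
Its weight is $2/n+(n-1)^2\eta=\rho$. Pass all further flow only to the block of the first arc of $C$ on its path. Observation 2 gives (G3).

Arcs in $C$ have strength at least $\lambda w_e$. All other arcs retain strength at least $\kappa\lambda w_e$. The following flow, given in units of $\lambda\eta$, is therefore feasible.

| Arcs | Flow |
|---|---|
| $a_ib_j$ with $i\ne p$, $j\ne q$ | $1$ |
| $a_pb_j$ with $j\ne q$, and $a_ib_q$ with $i\ne p$ | $\kappa$ |
| $a_pb_q$ | $0$ |
| $sa_p$ and $b_qt$ | $n$ |
| all other outer arcs | $n-1+\kappa\le\kappa n$ |

Conservation at $a_p$ and $b_q$ holds because $(n-1)\kappa=n$. The value is $(n^2+1)\lambda\eta=\rho\lambda$, which proves (G2).

The path $s\,a_p\,b_q\,t$ contains two arcs of $C$, and every other path contains one. Hence $\sum_{e\in C}f_e=f+(1-\sigma)\eta$ at the end of Phase 1, and Phase 2 preserves this equation. Since $f_e\le\Gamma(\lambda)w_e$,
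$$f\le\rho\,\Gamma(\lambda)-(1-\sigma)\eta=\frac{\alpha-\rho\lambda+\kappa\rho\lambda\,(\ln\lambda+1-1/\rho)}{\alpha-1}\le\Gamma(\rho\lambda).$$
The last step uses $1-1/\rho\le\ln\rho$. This proves (G1). □

Start from a single arc and apply Lemma 2 until $\lambda\ge\alpha/\kappa$ for the first time. Then $\lambda\le\rho\alpha/\kappa\le\alpha$, so
$$\frac{\Gamma(\lambda)}{\lambda}=\frac{\alpha/\lambda-1+\kappa\ln\lambda}{\alpha-1}\le\frac{\kappa-1+\kappa\ln\alpha}{\alpha-1}.$$
With Lemma 1, this proves Theorem 1(a).

*Remark 1.* For $n=2$, each application multiplies the number of arcs by $8$ and multiplies $\lambda$ by $5/4$. The final network has at most $8^{\log_{5/4}\alpha}\le\alpha^{10}$ arcs.

**Undirected networks.** The algorithm can now zigzag between the vertices $a_i$ and $b_j$. This depletes the middle edges faster than the outer ones and invalidates the analysis of Phase 1. We give the skeleton a small margin of extra weight. If zigzagging uses up the margin on some cut, the adversary exploits that cut. Otherwise it proceeds as before. The two outcomes require different recursion depths, so every edge carries two blocks.

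For the rest of this section, put
$$\kappa=\frac{n+1}{n-1},\qquad\rho=1+2\eta<\kappa,\qquad\Gamma(\lambda)=\frac{\alpha-\lambda+\kappa\lambda\ln(\rho\lambda)}{\alpha-1}.$$
We have $\Gamma(\lambda)\ge1$ for all $\lambda\ge1/\rho$. Choose an integer $m$ so large that $\theta=\rho^{1/m}-1$ satisfies
$$\alpha\theta\le\min\Big\{\frac{\rho-1}{n},\ \ \frac\kappa\rho-1,\ \ \frac{\ln\rho-1+1/\rho}{2}\Big\}.\tag{2}$$
This is possible because all three terms are positive. Let $\lambda_h=(1+\theta)^h$, and let $k$ be the least integer with $\lambda_k\ge\alpha/\kappa$.

**Lemma 3.** *For $-m\le h\le k$ there is an undirected $(\lambda_h,\Gamma(\lambda_h))$-gadget.*

*Proof.* We use induction on $h$. For $h\le0$ a single edge suffices, since $\lambda_h\le1\le\Gamma(\lambda_h)$. For $h\ge1$, write
$$\lambda=\lambda_h,\qquad\lambda'=\lambda_{h-1},\qquad\lambda''=\lambda_{h-m-1},$$
so that $\lambda=(1+\theta)\lambda'$ and $\lambda'=\rho\lambda''$. Replace each edge $e$ of $H_n$ by two blocks in series, both scaled by $W_e=(1+\theta)w_e$. The *first-type* block is the gadget for $\lambda'$, and the *second-type* block is the gadget for $\lambda''$. Set
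$$\sigma=\frac{\kappa\lambda''-1}{\alpha-1}.$$
Since $1/\rho\le\lambda''<\alpha/\kappa$, (2) gives $\theta\le\sigma<1$. A block that has been passed at most $(1-\sigma)W_e$ has strength at least $\kappa\lambda''W_e$.

By a cut we mean the set $C$ of skeleton edges with exactly one end in a vertex set $X$, where $s\in X$ and $t\notin X$. We write $w(C)$, $W(C)$, and $f(C)$ for the sums of $w_e$, $W_e$, and $f_e$ over $C$. Because $w$ is a unit flow, $w(C)$ equals $1$ plus twice the weight of the edges oriented into $X$. These are middle edges, so either $w(C)=1$ or $w(C)\ge\rho$.

*Phase 1.* Pass the flow to all blocks on its path, and let $f_e$ be the flow through $e$. The phase ends as soon as one of the following holds, with (A) taking priority:

- (A) some cut $C$ with $w(C)=1$ has $f(C)=f+\theta$;
- (B) some middle edge $a_pb_q$ has $f_{a_pb_q}=(1-\sigma)W_{a_pb_q}$.

During this phase $f_e\le(1-\sigma)W_e$ for every edge, because a path through an outer edge also uses an adjacent middle edge. Hence $f\le(1-\sigma)(1+\theta)\le1$ and $\Psi\ge\kappa\lambda''(1+\theta)\ge\lambda$. This gives (G1) and (G2).

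Call a skeleton path *direct* if it has three edges, and let $\zeta$ be the flow on all other paths. Such a path uses at least three middle edges. The middle edges form a cut of weight $1$, so (A) ensures that
$$\zeta\le\theta/2.\tag{3}$$

For (G3), it suffices to show that every cut $C$ satisfies
$$\alpha W(C)-(\alpha-1)f(C)\ge\alpha-(\alpha-1)f.\tag{4}$$
If $w(C)=1$, this follows from $W(C)=1+\theta$ and $f(C)\le f+\theta$.

Suppose that $w(C)\ge\rho$. Subtracting the flow on direct paths from $W$ leaves a non-negative flow of value $1+\theta-(f-\zeta)$. Each of the other paths has at most $2n+1$ edges. By (3),
$$W(C)-f(C)\ge1+\theta-(f-\zeta)-(2n+1)\zeta\ge1-f-n\theta.$$
The left side of (4) equals $W(C)+(\alpha-1)(W(C)-f(C))$. It is thus at least $\rho+(\alpha-1)(1-f)-\alpha n\theta$, and (4) follows from (2).

In Phase 2, all flow will be passed to a single block on its path, so (G3) persists by Observation 2. It remains to check (G1) and (G2) in the two cases.

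*Phase 2 after (A).* Pass the flow only to the first-type block of the first edge of $C$ on its path. First-type blocks always have strength at least $\lambda'W_e$. Second-type blocks retain strength at least $\kappa\lambda''W_e\ge\lambda'W_e$. Therefore $\Psi\ge\lambda'(1+\theta)=\lambda$.

The total amount passed to the first-type blocks of $C$ remains equal to $f+\theta$. Thus
$$f\le(1+\theta)\Gamma(\lambda')-\theta=\frac{\alpha-\lambda+\kappa\lambda\ln(\rho\lambda')+\theta}{\alpha-1}\le\Gamma(\lambda),$$
where we used $\theta\le(1+\theta)\ln(1+\theta)\le\kappa\lambda\ln(\lambda/\lambda')$.

*Phase 2 after (B).* Let $C$ be the cut defined by $X_{pq}$. It consists of the edges listed in the proof of Lemma 2 together with $a_pb_q$, so $w(C)=\rho$. Pass the flow only to the second-type block of the first edge of $C$ on its path.

These blocks have strength at least $\lambda''W_e$, and all others retain strength at least $\kappa\lambda''W_e$. Take the table in the proof of Lemma 2 with the present value of $\kappa$ and in units of $\lambda''(1+\theta)\eta$. In addition, send one unit from $b_q$ to $a_p$. Since $(n-1)\kappa=n+1$, this is a feasible flow. Its value is $n^2+2$ units, so $\Psi\ge\lambda''(1+\theta)\rho=\lambda$.

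By (3), the direct path $s\,a_p\,b_q\,t$ received at least $(1-\sigma)(1+\theta)\eta-\theta/2$ in Phase 1. It contains three edges of $C$, and every path contains at least one. So the amount passed to the second-type blocks of $C$ exceeds $f$ by at least $2\eta(1-\sigma)(1+\theta)-\theta$, and this excess is constant in Phase 2. We obtain
$$
\begin{aligned}
f&\le(1+\theta)\big(\rho\,\Gamma(\lambda'')-2\eta(1-\sigma)\big)+\theta\\
&\le\frac{\alpha-\lambda+\kappa\lambda\big(\ln(\rho\lambda'')+1-1/\rho\big)+2\alpha\theta}{\alpha-1}\\
&\le\frac{\alpha-\lambda+\kappa\lambda\big(\ln(\rho\lambda'')+\ln\rho\big)}{\alpha-1}\ \le\ \Gamma(\lambda).
\end{aligned}
$$
The third inequality uses (2) and $\kappa\lambda\ge1$. The last uses $\rho\lambda''\le\lambda$. □

By the choice of $k$ and by (2), we have $\lambda_k\ge\alpha/\kappa$ and $\rho\lambda_k\le\rho(1+\theta)\alpha/\kappa\le\alpha$. Hence $\Gamma(\lambda_k)/\lambda_k$ is at most (1). Lemmas 1 and 3 now give Theorem 1(b).

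## 3 Randomized upper bound

The adversary of Lemma 1 reacts to the algorithm. We replace it by a finite family of fixed instances, at least one of which agrees with the charging rule on any given run. We then connect many independent random members of the family in series. This plays the role of the parallel adversaries in [2]: the flow is limited by whichever copy guesses correctly.

Fix a $(\lambda,\gamma)$-gadget with edge set $E$, and a number $\delta>0$.

**Fixed instances.** As in [2], an oblivious adversary specifies in advance, for each constraint, the true capacity and a non-decreasing function that maps the load to the revealed capacity. We need only one kind of function. An edge with *nominal capacity* $v$ and *reserve* $z\in[0,v]$ has true capacity $v+(\alpha-1)z$. It reveals $v$ while its load is less than $v-z$, and its true capacity from then on. This is admissible, since a load $u<v-z$ satisfies
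$$v+(\alpha-1)z-u\le\alpha(v-u).$$

Let $J=\lceil\alpha\max_ew_e/\delta\rceil$. Subdivide each edge $e$ into *links* $(e,0),\dots,(e,J)$, where $(e,j)$ has nominal capacity $w_e+j\delta$. Let $Z$ be the set of all vectors of reserves whose entries are multiples of $\delta$ and whose true capacities admit a flow of value
$$\lambda-2\alpha\delta|E|.$$
The set $Z$ is finite.

**Following the charging rule.** Apply the gadget's rule to the flow sent through the subdivided network. Let $u_e$ be the load and $y_e$ the charge of $e$. For $j<J$, we say that link $(e,j)$ is *released* when the uncharged load $u_e-y_e$ reaches $(j+1)\delta$. Link $(e,J)$ is never released.

For an unreleased link, let $\hat z_{e,j}$ be the largest multiple of $\delta$ strictly below its nominal slack $w_e+j\delta-u_e$, or $0$ if this slack is $0$. When the link is released, we freeze this value. Let $Z^\tau$ be the set of all $z\in Z$ that, at time $\tau$, equal $\hat z$ on released links and are at most $\hat z$ on the other links. Since $\hat z$ never increases, the sets $Z^\tau$ are nested and decreasing.

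**Lemma 4.** *Suppose that up to time $\tau$ no link has exceeded its nominal capacity before its release. Then the flow is at most $\gamma$, and $Z^\tau\ne\emptyset$.*

*Proof.* Let $(e,j)$ be the unreleased link of $e$ with the smallest index. Then $u_e-y_e\ge j\delta$ and $u_e\le w_e+j\delta$, so $y_e\le w_e$. The state is legal, and (G1) bounds the flow.

We claim that $\hat z\in Z$. Let $j<J$. Up to the moment at which $(e,j)$ is released, $u_e-y_e\le(j+1)\delta$, so its nominal slack is at least $w_e-y_e-\delta$. Charges only increase. With $y_e$ taken at time $\tau$, we therefore have $\hat z_{e,j}\ge w_e-y_e-2\delta$. Under the reserves $\hat z$, the true capacity of the link is at least
$$\alpha w_e-(\alpha-1)y_e-2\alpha\delta.$$
This also holds for $(e,J)$, whose nominal capacity is at least $\alpha w_e$. By (G2), $\hat z\in Z$, and so $\hat z\in Z^\tau$. □

Let $z$ be the actual vector of reserves. We call the instance *hidden* as long as $z\in Z^\tau$, and *exposed* from the first time this fails. In a hidden instance, an unreleased link either has not reached its threshold or has reserve $0$. In both cases it reveals its nominal capacity. The reserves of released links are determined by the flow so far. This has two consequences.

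First, the values revealed in a hidden instance are determined by the flow so far. Second, the next step respects the nominal capacities of all unreleased links. By induction, Lemma 4 applies at all times up to and including the time of exposure.

**Copies in series.** Connect $M$ copies of the subdivided network in series, and draw their reserve vectors independently and uniformly from $Z$. Every resulting instance has $\mathrm{OPT}\ge\lambda-2\alpha\delta|E|$. If some copy is never exposed, the profit is at most $\gamma$.

The algorithm may use what it learns in one copy when routing through another, so the exposure events need not be independent. The next lemma accounts for this.

**Lemma 5.** *For every deterministic algorithm, the probability that all $M$ copies are exposed is at most $(1-1/|Z|)^M$.*

*Proof.* Consider a player who asks questions of the form "is $z$ the reserve vector of copy $i$?" The player can simulate the algorithm as follows. At time $\tau$, for each copy not yet exposed, it asks about the vectors in that copy's set $Z^{\tau-1}\setminus Z^\tau$, where $Z^{-1}=Z$. A positive answer exposes the copy and identifies its vector. If all answers are negative, the copy is hidden. In either case the player can compute the revealed values.

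Since $Z^\tau\ne\emptyset$, the player never asks about the last remaining candidate for a copy. Given the answers so far, the vectors of the unexposed copies are independent and uniform on their remaining candidates. Let $N_i$ be the number of these candidates for copy $i$. We claim that the probability of exposing all remaining copies is at most $\prod_i(1-1/N_i)$.

We use induction on $\sum_iN_i$. The claim is immediate if no copy remains or no further question is asked. Otherwise, suppose that the next question concerns copy $i$, so $N_i\ge2$. By induction, the probability is at most
$$\Big(\frac1{N_i}+\frac{N_i-1}{N_i}\Big(1-\frac1{N_i-1}\Big)\Big)\prod_{i'\ne i}\Big(1-\frac1{N_{i'}}\Big).$$
The first factor equals $1-1/N_i$. □

Let $U$ be the largest maximum flow value of an instance in $Z$. The expected profit of any deterministic algorithm is at most
$$\gamma+U(1-1/|Z|)^M.$$
By averaging, every randomized algorithm has at most this expected profit on some fixed instance. Taking $\delta$ small and then $M$ large, the resulting bound on the competitive ratio approaches $\gamma/\lambda$. Subdivision and series composition preserve acyclicity, so the gadgets of Section 2 give the following theorem.

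**Theorem 3.** *In both cases of Theorem 1, the bound (1) also holds for the optimal competitive ratio of randomized algorithms against an oblivious adversary. In particular, this ratio is at most $\ln\alpha/(\alpha-1)$, both in directed acyclic and in undirected networks.*

*Remark 2.* On these instances, a revealed value changes only when a load reaches one of finitely many values that are known in advance. An algorithm that increases variables infinitesimally, as in [2], can therefore be simulated by one that moves in steps. The theorem covers such algorithms as well.

## 4 Tight lower bounds

**All networks.** The logarithmic guarantee is due to Ochel et al. [5]. We include a short proof because the exact constant matters here.

**Theorem 4.** *For every $\alpha>1$, the optimal deterministic competitive ratio for online packing LPs is at least $\ln\alpha/(\alpha-1)$.*

*Proof.* Fix $\varepsilon\in(0,1)$. At time $\tau$, solve the LP whose right hand side is the revealed slack $r^\tau=\ell^\tau-Ax^\tau$, and add $\varepsilon$ times this solution to $x^\tau$.

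The step increases the loads by at most $\varepsilon r^\tau$, so $r^{\tau+1}\ge(1-\varepsilon)r^\tau$. Consequently,
$$Ax^\tau\le\varepsilon\sum_{i=1}^{\tau}(1-\varepsilon)^{-i}\,r^\tau=\big((1-\varepsilon)^{-\tau}-1\big)r^\tau.$$
Together with $c\le Ax^\tau+\alpha r^\tau$, this gives $r^\tau\ge c/(\alpha-1+(1-\varepsilon)^{-\tau})$. The ratio of the profit to OPT is therefore at least
$$\sum_{\tau\ge0}\frac{\varepsilon}{\alpha-1+(1-\varepsilon)^{-\tau}}\ \ge\ \frac{\varepsilon}{-\ln(1-\varepsilon)}\int_0^\infty\frac{d\xi}{\alpha-1+e^\xi}\ =\ \frac{\varepsilon}{-\ln(1-\varepsilon)}\cdot\frac{\ln\alpha}{\alpha-1}.$$
Now let $\varepsilon$ tend to $0$. □

**Corollary 2.** *For every $\alpha>1$, the optimal competitive ratio is exactly $\ln\alpha/(\alpha-1)$ for maximum flow in directed acyclic networks, for maximum flow in undirected networks, and for general packing LPs. This holds for deterministic algorithms and for randomized algorithms against an oblivious adversary.*

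**Networks without the obstruction.** For an undirected graph $G$ with terminals $s,t$, let $G+st$ be obtained by adding a new edge $st$. The graph $H_2+st$ is $K_{3,3}$, with sides $\{s,b_1,b_2\}$ and $\{t,a_1,a_2\}$. We use the following result, stated here in terms of paths.

**Theorem 5 (Wagner [6]).** *If $s$ and $t$ are connected in $G$, and $G+st$ has no $K_{3,3}$ minor containing the new edge, then some $s$–$t$ path in $G$ contains exactly one edge of every inclusion-minimal $s$–$t$ cut.*

The resulting Ford–Fulkerson procedure carries over to our model, for either kind of network.

**Lemma 6.** *Suppose that $G+st$ has no $K_{3,3}$ minor containing the new edge. Then the optimal deterministic competitive ratio is $1$ on $G$ and on every orientation of $G$.*

*Proof.* The hypothesis is preserved by deleting edges. Let $P$ be a path given by Theorem 5.

No simple $s$–$t$ path $Q$ traverses an edge of $P$ in the opposite direction. Otherwise, remove that edge from $Q$, and extend the two remaining parts to a partition of their component into two connected sets. These sets define a minimal cut that $P$ crosses backwards, and hence at least three times.

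Now consider an orientation of $G$. An arc of $P$ that points backwards lies on no simple directed $s$–$t$ path. If there is no such arc, we claim that $P$ contains exactly one arc of every minimal directed cut $D$. After deleting $D$, let $S$ be the set of vertices reachable from $s$, and let $T$ be the set of vertices that can reach $t$. These sets are disjoint, and every arc of $D$ goes from $S$ to $T$. If $P$ contained two arcs of $D$, it would have a subpath from $T$ to $S$ with no interior vertex in $S\cup T$. Reversing this subpath and extending it inside $S$ and $T$ would give a forbidden path $Q$.

The algorithm fixes $\varepsilon>0$ and repeats the following. It discards all edges with revealed slack at most $\varepsilon$, and stops if $s$ and $t$ are disconnected in the underlying graph. Otherwise it takes a path $P$ from Theorem 5 for the remaining graph. If $P$ has a backward arc, it discards that arc. If not, it sends along $P$ the smallest revealed slack on $P$. It terminates because each such step sends more than $\varepsilon$.

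Consider the maximum flow value of the remaining network under the true slacks. It starts at OPT and ends at $0$. Sending $\Delta$ along $P$ lowers it by exactly $\Delta$. Discarding a backward arc leaves it unchanged, and discarding an edge of small slack lowers it by at most $\alpha\varepsilon$. The profit is thus at least $\mathrm{OPT}-\alpha\varepsilon|E(G)|$. Since the maximum flow value under $\ell^0$ is at least $\mathrm{OPT}/\alpha$, the algorithm can choose $\varepsilon$ to make the loss an arbitrarily small fraction of OPT. □

A *minor* of a two-terminal graph is obtained by deleting edges and non-terminal vertices and by contracting edges, without identifying the terminals. *Edge substitution* replaces an edge of one two-terminal graph by another such graph, whose terminals are identified with the ends of the edge.

**Theorem 6.** *Let $\mathcal G$ be a class of two-terminal graphs that is closed under minors and edge substitution. Consider online maximum flow either on the members of $\mathcal G$ or on their orientations, with deterministic algorithms or with randomized algorithms against an oblivious adversary.*

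1. *If $H_2\notin\mathcal G$, the optimal competitive ratio is $1$ for every $\alpha>1$.*
2. *If $H_2\in\mathcal G$, it lies between $\ln\alpha/(\alpha-1)$ and $(3\ln\alpha+2)/(\alpha-1)$. For orientations, the upper bound improves to $(2\ln\alpha+1)/(\alpha-1)$.*

*Proof.* If some $G\in\mathcal G$ has a $K_{3,3}$ minor in $G+st$ containing the new edge, then $H_2$ is a minor of $G$. The first case therefore follows from Lemma 6.

In the second case, $\mathcal G$ contains the paths with one and two edges as minors of $H_2$, and all longer paths by substitution. For $n=2$, every network in Sections 2 and 3 is built from $H_2$ and paths by substitution, so its underlying graph belongs to $\mathcal G$. Theorems 1, 3, and 4 give the bounds. □

**Corollary 3.** *For directed or undirected networks, the optimal competitive ratio is $1$ on treewidth at most two and $\Theta(\ln\alpha/\alpha)$ on treewidth at most three.*

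*Proof.* The graph $H_2$ is a subdivision of $K_4$, so it is not a minor of a graph of treewidth at most two, and Lemma 6 applies. The class of graphs $G$ for which $G+st$ has treewidth at most three contains $H_2$. It is closed under minors, and it is closed under substitution because gluing graphs along an edge does not increase treewidth. Theorem 6 gives the upper bound, and Theorem 4 gives the lower bound. □

## 5 Conclusions

Maximum flow attains the worst competitive ratio of all online packing LPs, for every value of $\alpha$. Up to a constant factor, this hardness comes from repeated use of the one graph that obstructs the uppermost path method.

Planar networks with terminals on different faces are not settled by our dichotomy. The skeleton $H_2$ is planar, but substituting it into itself destroys planarity. It would be interesting to know whether their optimal ratio is $\Theta(1/\sqrt\alpha)$, as it is for deterministic algorithms on LPs with two variables [2].

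Our randomized bound uses very large networks, and the path formulation has many variables, so our results do not replace the bounds of [2] for a fixed number of variables. We do not know whether networks of size polynomial in $\alpha$ force a randomized ratio of $O(\ln\alpha/\alpha)$. The exact constant for treewidth three also remains open.
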